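# Local SGD without a Unique Minimizer: The Exact Asymptotic Price of $R$ Averaging Rounds with Horizon-Free Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ workers who each take $T$ steps of stochastic gradient descent and average their iterates $R$ times. Spiridonoff, Olshevsky and Paschalidis showed that one final average gives asymptotic linear speed-up for smooth Polyak-Łojasiewicz (PL) functions with sub-Gaussian noise, provided the minimizer is unique and the Hessian is continuous near it. Their step sizes do not depend on $T$. We determine how far this result extends when the minimizer is not unique.

Suppose the objective is $L$-smooth and $\mu$-PL with $\mu<L$, and its Hessian is $\alpha$-Hölder near the set of minimizers. Fix the problem and $N\ge2$, and let $T\to\infty$. We find the optimal constant $K$ in the bound $K\sigma^2/(\mu^2NT)+o(1/T)$ on the mean squared distance to that set. The optimum is over all communication times and all step-size sequences in $[0,1/L]$ that do not depend on $T$. It is infinite for one round, equals $(1+\alpha)^2/(4\alpha)$ for two rounds, and is given by an explicit formula for every $R$. Thus a number of rounds independent of both $N$ and $T$ suffices for each $\alpha>0$, while no fixed number suffices for all functions with a continuous Hessian. The lower bound uses only a quadratic and a function of two variables, both with Gaussian noise and neither depending on $T$. The restriction on the step sizes is needed: if they may depend on $T$, one round suffices for each $\alpha>0$.

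## 1 Introduction

Stochastic gradient descent (SGD) minimizes a function $f$ by the iteration
$$\mathbf x^{t+1}=\mathbf x^t-\eta_t\hat{\mathbf g}^t,$$
where $\hat{\mathbf g}^t$ is a noisy gradient. In Local SGD, $N$ workers run this iteration separately and occasionally replace their iterates by the average. The aim is a linear speed-up, meaning an error of order $1/(NT)$ after $T$ steps, with few averaging rounds.

Spiridonoff et al. (2021) proved that $O(N)$ rounds suffice for smooth strongly convex functions. They also analyzed one-shot averaging (OSA), which communicates only at the end. For a smooth PL function with a unique minimizer $\mathbf x^*$, sub-Gaussian noise and step sizes $\eta_t\approx2/(\mu t)$, their Theorem 2 gives
$$\mathbb E\|\bar{\mathbf x}^T-\mathbf x^*\|^2\le\frac{4\sigma^2}{3\mu^2NT}+o\Big(\frac1T\Big).\tag{1}$$
Earlier analyses needed a bounded third derivative or a similar condition. The bound (1) needs only a continuous Hessian near $\mathbf x^*$.

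A main reason for studying the PL condition is that it allows a continuum of minimizers, as in over-parameterized models. Workers then drift apart along the set of minimizers. If this set is curved, their average lies off it. Two questions follow. Can a number of rounds independent of $N$ and $T$ still give (1)? And does continuity of the Hessian remain enough?

For step sizes that do not depend on $T$, as in (1), the first answer is yes under a Hölder condition on the Hessian, and the second answer is no. All our results are asymptotic in $T$, for a fixed problem and fixed $N\ge2$, under the assumptions of Section 2. We make three contributions.

1. We show that (1) holds without uniqueness, with the same step sizes and the same constant, using $\log_4(1/\alpha)+O(1)$ rounds when the Hessian is $\alpha$-Hölder near the minimizers. Two rounds suffice if $\alpha>1/3$. For a Lipschitz Hessian, one can average at times $T^{2/3}$ and $T$.
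2. We construct a function of two variables on which our error bound is tight, up to an arbitrarily small power of $T$, for all choices of $R$ communication times. For example, if $\alpha<1/3$, every two-round schedule with the step sizes of (1) is polynomially slower than a single worker.
3. We extend the lower bound to all step-size sequences in $[0,1/L]$ that do not depend on $T$. This gives the exact optimal asymptotic constant for every $R$ and $\alpha$.

Table 1 compares the first result with earlier work. We also treat the cases where both the step sizes and the communication times, or neither, may depend on $T$.

**Table 1: Rounds sufficient for linear speed-up.** Dependence on $L/\mu$ is suppressed. The first three rows are finite-time results and assume no second derivative.

| Reference | Objective | Rounds | Error |
|---|---|---|---|
| Haddadpour et al. (2019) | PL | $O((NT)^{1/3})$ | $O(1/(NT))$ |
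| Shen et al. (2021), regularized variant | PL, $(\mu/16)$-weakly convex | $O(N\log T)$ | $O(1/(NT))$ |
| Spiridonoff et al. (2021), Thm. 1 | strongly convex | $O(N)$ | $O(1/(NT))$ |
| Spiridonoff et al. (2021), Thm. 2 | PL, unique minimizer, continuous Hessian | $1$ | as in (1) |
| **This paper**, Corollary 1 | PL, $\alpha$-Hölder Hessian | $\log_4(1/\alpha)+O(1)$ | as in (1) |

Section 2 gives the setting, Section 3 states the results and Section 4 concludes. The proofs are in the appendices.

### 1.1 Related work

Stich (2019) and Dieuleveut and Patel (2019) analyze Local SGD for strongly convex functions. Under the PL condition, Yu and Jin (2019) obtain linear speed-up with $O(\log T)$ rounds by using growing mini-batches. Zhang et al. (2016) observe that OSA can fail on non-convex problems when workers approach different optima.

Glasgow et al. (2022) prove lower bounds for constant-step Local SGD, and Woodworth et al. (2021) prove them for general algorithms with intermittent communication. Their objectives are convex and are chosen after the horizon. Our objective is fixed as $T$ grows, and the obstruction is the shape of its set of minimizers.

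Rebjock and Boumal (2023) show that the minimizers of a $C^2$ PL function locally form a $C^1$ manifold. Boumal et al. (2026) describe the global structure of smooth PL functions. Single-worker SGD near such manifolds is studied by Fehrman et al. (2020) and Kassing and Kruse (2026). Gu et al. (2023) study the drift of Local SGD along the manifold and its effect on generalization.

The work closest in spirit to ours is that of Dereich and Kassing (2023). They prove central limit theorems for the time average of one SGD trajectory near a manifold, and there too the tangential fluctuations restrict the admissible step sizes. Our final linearization step follows the proof of (1). The constant $b^2/(2b-1)$ for steps $b/(\mu t)$ is classical (Chung, 1954). Our example combines a Weierstrass series with an implicitly defined regularized distance in the manner of Lieberman (1985).

### 1.2 Notation

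We write $\|\cdot\|$ for the Euclidean and operator norms, and $[X]_m=(\mathbb E\|X\|^m)^{1/m}$. The positive constants $c,C$ may change from line to line. They may depend on the problem, on $N$, on the step-size rule and on fixed parameters such as $m$ and $\varepsilon$, but never on $T$ or on time indices. We write $u\lesssim v$ for $u\le Cv$.

## 2 Problem formulation

All workers start at $\mathbf x^0\in\mathbb R^d$. Given communication times $0=\tau_0<\tau_1<\dots<\tau_R=T$, worker $i$ performs
$$\mathbf x_i^{t+1}=\begin{cases}\frac1N\sum_{j=1}^N(\mathbf x_j^t-\eta_t\hat{\mathbf g}_j^t),&t+1\in\{\tau_1,\dots,\tau_R\},\\ \mathbf x_i^t-\eta_t\hat{\mathbf g}_i^t,&\text{otherwise},\end{cases}$$
where $\hat{\mathbf g}_i^t=\nabla f(\mathbf x_i^t)+\mathbf w_i^t$. Round $k$ consists of the steps $\tau_{k-1}\le t<\tau_k$. We put $\bar{\mathbf x}^t=\frac1N\sum_i\mathbf x_i^t$, and bars denote averages over workers in general.

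Throughout, $N\ge2$, $0<\mu<L$, $\sigma>0$ and $0\le\eta_t\le1/L$.

**Assumption 1 (smoothness).** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2 (PL condition).** The set $S$ of minimizers is nonempty, and $\|\nabla f(\mathbf x)\|^2\ge2\mu(f(\mathbf x)-f^*)$ for all $\mathbf x$, where $f^*=\min f$.

We measure the error by $D(\mathbf x)=\operatorname{dist}(\mathbf x,S)$. By (6) below, $D^2$ and $f-f^*$ agree up to constant factors.

**Assumption 3 (Hölder Hessian near the optimum).** For some $r_0,M>0$, the function $f$ is twice continuously differentiable on $\{D<r_0\}$, and on this set
$$\|\nabla^2f(\mathbf x)-\nabla^2f(\mathbf y)\|\le M\|\mathbf x-\mathbf y\|^\alpha.$$

For $\alpha=0$ the inequality follows from Assumption 1, so only continuity of the Hessian is required. Unless stated otherwise, $\alpha\in(0,1]$. We write $p=1+\alpha$.

**Assumption 4 (sub-Gaussian noise).** Given the past, $\mathbf w_1^t,\dots,\mathbf w_N^t$ are independent and have mean zero, and each of their coordinates is $(\sigma/\sqrt d)$-sub-Gaussian.

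In particular, the conditional second moment of $\|\mathbf w_i^t\|$ is at most $\sigma^2$, and each higher conditional moment is bounded.

An *$R$-round method with horizon-free step sizes* consists of one infinite sequence $(\eta_t)$ and, for each $T$, a choice of at most $R$ communication times. Both may depend on $\mu,L,\sigma,N,\alpha$. The *constant* of the method is
$$\sup\ \limsup_{T\to\infty}\ \frac{\mu^2NT}{\sigma^2}\,\mathbb E D(\bar{\mathbf x}^T)^2.$$
The supremum is over all dimensions, starting points, objectives and noise satisfying Assumptions 1–4. Let $K^*_{R,\alpha}$ be the infimum of this constant over all such methods.

## 3 Convergence results

### 3.1 Local SGD

Define $K(b)=b^2/(2b-1)$. This function increases from $1$ to $\infty$ on $[1,\infty)$.

**Theorem 1 (optimal constant).** *Let $R\ge2$ and $\alpha\in(0,1]$. Let $r_*$ be the positive root of $r+r^2+\dots+r^{R-1}=1/\alpha$. Then*
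$$K^*_{R,\alpha}=K(b_*),\qquad b_*=\max\Big\{1,\ \frac{(1+\alpha)r_*}{2}\Big\}.$$
*Moreover, $K^*_{1,\alpha}=\infty$ for every $\alpha$, and $K^*_{R,0}=\infty$ for every $R$.*

The answer does not depend on $N$ or on $L/\mu$. In particular,
$$K^*_{2,\alpha}=\frac{(1+\alpha)^2}{4\alpha},\qquad\text{and}\qquad K^*_{R,\alpha}\sim\tfrac14\alpha^{-1/(R-1)}\ \text{ as }\alpha\to0.$$
The value $1$ cannot be improved even by averaging at every step (Lemma 5). The smallest $R$ with $K^*_{R,\alpha}=1$ is $\log_2(1/\alpha)+O(1)$.

Theorem 1 follows from matching bounds for each individual schedule. For $b\ge1$, put $n_k=\tau_k+1$ and
$$B=\max_{1\le k\le R}\ n_{k-1}^{-p}\Big(\frac{n_k}{T+1}\Big)^{2b}.\tag{2}$$
To interpret this quantity, take $\eta_t\approx b/(\mu t)$. In round $k$ the workers separate by about $n_{k-1}^{-1/2}$ along $S$. Their average can then miss $S$ by the $p$-th power of this distance. The remaining steps reduce that error by the factor $(n_k/T)^b$.

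**Theorem 2 (upper bound).** *Suppose Assumptions 1–4 hold, $b\ge1$, $\eta_t=b/(\mu t)+O(t^{-2})$, and $R=O(\log\log T)$.*

*(a) For every $\varepsilon>0$, $\ \mathbb ED(\bar{\mathbf x}^T)^2\lesssim T^\varepsilon(1/T+B)$.*

*(b) If $B=O(T^{-1-\delta})$ for some $\delta>0$, then*
$$\mathbb ED(\bar{\mathbf x}^T)^2\le\frac{K(b)\sigma^2}{\mu^2NT}+o\Big(\frac1T\Big).\tag{3}$$

The lower bound covers more step sizes. Call a sequence *$b$-regular* if, for all $\tau<\tau'$,
$$\frac12\ln\frac{\tau'+1}{\tau+1}-C\le\mu\sum_{t=\tau}^{\tau'-1}\eta_t\le b\ln\frac{\tau'+1}{\tau+1}+C,\qquad\sum_{t\ge\tau}\eta_t^2\le\frac C{\tau+1}.\tag{4}$$
The sequences in Theorem 2 are $b$-regular. Lemma 5 shows that so is the sequence of every method whose constant is below $K(b)$.

**Theorem 3 (lower bound).** *Fix $\alpha\in(0,1]$, $b\ge1$, $R\ge1$ and $\varepsilon>0$. There is a function $f:\mathbb R^2\to\mathbb R$ satisfying Assumptions 1–3, depending only on these numbers and on $\mu,L$, with the following property. Let the noise be i.i.d. $\mathcal N(0,\sigma^2I/2)$, let $\mathbf x^0$ be arbitrary, and let the step sizes be $b$-regular. Then, for every $T$ and every choice of at most $R$ communication times,*
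$$\mathbb ED(\bar{\mathbf x}^T)^2\ge cT^{-\varepsilon}B-C/T.$$

It remains to minimize $B$. With $r=2b/p$ and $\Sigma=1+r+\dots+r^{R-1}$, define
$$E_R(b)=p\Big(1-\frac1\Sigma\Big),\qquad\tau_k=\Big\lceil T^{(r^{R-1}+\dots+r^{R-k})/\Sigma}\Big\rceil\quad(1\le k\le R).\tag{5}$$
Lemma 8 shows that the smallest possible $B$ has order $T^{-E_R(b)}$, and that these times attain this order. The step sizes behind (1) correspond to $b=2$.

**Corollary 1.** *Use the step sizes of Spiridonoff et al. (2021): $\eta_t=1/L$ for $t<\lfloor2L/\mu\rfloor$, and $\eta_t=2t/(\mu(t+1)^2)$ afterwards. If*
$$\sum_{j=1}^{R-1}\Big(\frac4{1+\alpha}\Big)^j>\frac1\alpha,$$
*then the $R$ times in (5) give $\mathbb ED(\bar{\mathbf x}^T)^2\le4\sigma^2/(3\mu^2NT)+o(1/T)$ under Assumptions 1–4. If the reverse strict inequality holds, there are a problem and $\delta>0$ such that, for all large $T$, every $R$-round schedule has $\mathbb ED(\bar{\mathbf x}^T)^2\ge T^{-1+\delta}$.*

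The thresholds for two, three and four rounds are $\alpha=1/3$, $\alpha\approx0.055$ and $\alpha\approx0.012$. The corollary does not decide the case of equality. Below the threshold, averaging is harmful on our example, since a single worker has error $O(1/T)$ by Lemma 1.

The times in (5) depend on $T$. One can instead fix a set $\mathcal I\subseteq\mathbb N$ in advance, and average at its elements and at the final time.

**Corollary 2.** *Let the step sizes and $\mathcal I$ both be independent of $T$. If the resulting method has a finite constant, then*
$$|\mathcal I\cap[1,T]|\ge(1-o(1))\frac{\ln\ln T}{\ln(1+\alpha)}.$$
*Conversely, for each $q\in(1,1+\alpha)$, the set $\mathcal I=\{\lceil\exp(q^k)\rceil:k\ge1\}$ gives (3) with the step sizes of Theorem 2. It uses $\ln\ln T/\ln q+O(1)$ rounds.*

### 3.2 One-shot averaging

By Theorem 1, no horizon-free step sizes give OSA a finite constant, even for Lipschitz Hessians. The early steps separate the workers by a distance that does not shrink with $T$. If the step sizes may depend on $T$, this can be avoided by making all of them small.

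**Proposition 1.** *Suppose Assumptions 1–4 hold with $\alpha>0$. Let $t_0=\lceil T^{1-\alpha/4}\rceil$. Take $\eta_t=\ln T/(\mu t_0)$ for $t<t_0$, and $\eta_t=1/(\mu t)$ for $t\ge t_0$. Then OSA satisfies*
$$\mathbb ED(\bar{\mathbf x}^T)^2\le\frac{\sigma^2}{\mu^2NT}+o\Big(\frac1T\Big).$$

## 4 Conclusion

Uniqueness of the minimizer is what allows (1) to hold without any modulus of continuity for the Hessian. Without uniqueness, and with horizon-free step sizes, the Hölder exponent of the Hessian determines the best asymptotic constant for each number of rounds. As in (1), our $o(1/T)$ terms depend on the problem and on $N$. Our lower bounds concern Local SGD with plain averaging. We have not determined what horizon-dependent step sizes can achieve when the Hessian is only continuous.

## Appendix A: Upper bounds

We bound in turn the distance of each worker to $S$, the distance between workers, and the error caused by averaging. We then linearize the last part of the run around one point of $S$.

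### A.1 Preliminaries

The PL condition implies $f-f^*\ge\frac\mu2D^2$ (Karimi et al., 2016). Together with Assumptions 1 and 2, this gives
$$\tfrac\mu2D^2\le f-f^*\le\tfrac L2D^2,\qquad\mu D\le\|\nabla f\|\le LD.\tag{6}$$

For $\boldsymbol\pi\in S$, let $A_{\boldsymbol\pi}=\nabla^2f(\boldsymbol\pi)\succeq0$. Expanding the PL inequality along an eigenvector with eigenvalue $\lambda$ gives $\lambda^2\ge\mu\lambda$. So the spectrum of $A_{\boldsymbol\pi}$ lies in $\{0\}\cup[\mu,L]$. After enlarging $M$ to at least $2Lr_0^{-\alpha}$, Assumptions 1 and 3 give, for all $\mathbf x,\mathbf y$ within distance $\rho$ of $\boldsymbol\pi$,
$$\|\nabla f(\mathbf x)-\nabla f(\mathbf y)-A_{\boldsymbol\pi}(\mathbf x-\mathbf y)\|\le\min\{2L,M\rho^\alpha\}\,\|\mathbf x-\mathbf y\|.\tag{7}$$

We use the following case of the inequality of Ricard and Xu (2016). If $X,Y$ are random vectors with $\mathbb E[Y\mid X]=0$, and $m\ge2$, then
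$$[X+Y]_m^2\le[X]_m^2+(m-1)[Y]_m^2.\tag{8}$$

For deterministic $y$, write $X\prec y$ if $[X]_m\lesssim T^\varepsilon y$ for every $m$ and every $\varepsilon>0$, uniformly in the time indices. In this appendix $T$ is large, the step sizes may depend on $T$, and we assume
$$\sum_{t<T}\eta_t=O(\ln T),\qquad\sum_{t<T}\eta_t^2=O(1),\qquad R=O(\ln\ln T).$$
Put $s(t,t')=\sum_{j=t}^{t'-1}\eta_j$. In statements about a single round, the iterates at its end are taken before averaging.

### A.2 Proofs

**Lemma 1 (one worker).** *In a round starting at $\tau$, for $m\ge4$,*
$$[D(\mathbf x_i^t)]_m\lesssim e^{-\mu s(\tau,t)}[D(\bar{\mathbf x}^\tau)]_m+\Big(\sum_{j=\tau}^{t-1}\eta_j^2e^{-2\mu s(j,t)}\Big)^{1/2}.$$
*For noiseless gradient descent the bound holds pathwise, without the last term.*

*Proof.* Let $h_t=f(\mathbf x_i^t)-f^*$ and $\rho_t=1-2\mu\eta_t+\mu L\eta_t^2\ge1-\mu/L$. Smoothness and the PL condition give
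$$h_{t+1}\le\rho_th_t+\xi_t+\tfrac L2\eta_t^2\|\mathbf w_i^t\|^2,\qquad\xi_t=-\eta_t(1-L\eta_t)\langle\nabla f(\mathbf x_i^t),\mathbf w_i^t\rangle.$$
The term $\xi_t$ has conditional mean zero. For $l=m/2$, (6) gives $[\xi_t]_l^2\lesssim\eta_t^2[h_t]_l$. By (8),
$$[\rho_th_t+\xi_t]_l^2\le\rho_t^2[h_t]_l^2+C\eta_t^2[h_t]_l\le(\rho_t[h_t]_l+C'\eta_t^2)^2.$$
Hence $[h_{t+1}]_l\le\rho_t[h_t]_l+C\eta_t^2$. Iterate, use $\rho_t\le\exp(-2\mu\eta_t+\mu L\eta_t^2)$, and apply (6). Without noise, $h_{t+1}\le\rho_th_t$. ∎

Summing the updates and using (6) and (8), we get for $t'\le t$ in one round
$$[\mathbf x_i^t-\mathbf x_i^{t'}]_m\lesssim(\ln T)\max_{t'\le j<t}[D(\mathbf x_i^j)]_m+\Big(\sum_{j=t'}^{t-1}\eta_j^2\Big)^{1/2}.\tag{9}$$
Thus $1+[D(\bar{\mathbf x}^{\tau_k})]_m$ grows by a factor at most $C\ln T$ per round. Since $(C\ln T)^R=T^{o(1)}$, all distances to $S$ and all displacements within a round are $\prec1$.

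**Lemma 2 (consensus error).** *In a round from $\tau$ to $\tau'$, let $\mathbf y^t$ be noiseless gradient descent started at $\bar{\mathbf x}^\tau$. Let $V=T^{-1}+\sum_{t=\tau}^{\tau'-1}\eta_t^2$. Then $\mathbf x_i^t-\mathbf y^t\prec\sqrt V$.*

*Proof.* Put $\Delta_t=\mathbf x_i^t-\mathbf y^t$ and fix $\varepsilon>0$. We know that $\Delta_t\prec1$. This gives $[\Delta_t]_m\lesssim T^\varepsilon\sqrt V$ if $V\ge T^{-\varepsilon}$, so suppose $V<T^{-\varepsilon}$.

Choose constants $\gamma,\rho>0$ with $\gamma s(0,T)\le\frac\varepsilon8\ln T$ and $M(2\rho)^\alpha\le\gamma$. The gradient part of a step multiplies $\|\Delta_t\|$ by at most $1+L\eta_t$. If $D(\mathbf y^t)\le\rho$ and $\|\Delta_t\|\le\rho$, the factor is at most $1+\gamma\eta_t$. This follows from (7) at a point $\boldsymbol\pi\in S$ nearest to $\mathbf y^t$, because $\|I-\eta_tA_{\boldsymbol\pi}\|\le1$.

Condition on the past at time $\tau$, and suppose $D(\bar{\mathbf x}^\tau)\le T^{\varepsilon\mu/(8L)}$. By Lemma 1, the steps at which $D(\mathbf y^t)>\rho$ have sizes summing to at most $C+\varepsilon\ln T/(8L)$. Let $\tilde\Delta$ be $\Delta$ stopped when its norm first exceeds $\rho$. Iterating (8) gives, conditionally and for every $m\ge2$,
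$$[\tilde\Delta_t]_m\lesssim T^{\varepsilon/8}\,T^{\varepsilon/8}\sqrt V\le T^{-\varepsilon/4}.$$
By Markov's inequality, the probability of stopping is $O(T^{-A})$ for every $A$. So is the probability that $D(\bar{\mathbf x}^\tau)>T^{\varepsilon\mu/(8L)}$. By Cauchy–Schwarz and $\Delta_t\prec1$, these two events contribute $O(1/T)$ to $[\Delta_t]_m$. Outside them, $\Delta_t=\tilde\Delta_t$. ∎

**Lemma 3 (averaging).** *If $\mathbf x_1,\dots,\mathbf x_N$ have diameter $s$, then $D(\bar{\mathbf x})\lesssim\max_iD(\mathbf x_i)+s^p$.*

*Proof.* Let $\boldsymbol\pi\in S$ be nearest to $\mathbf x_1$, and put $\mathbf v(\mathbf x)=\nabla f(\mathbf x)-A_{\boldsymbol\pi}(\mathbf x-\boldsymbol\pi)$. The points $\mathbf x_i$ and $\bar{\mathbf x}$ lie within $\rho=D(\mathbf x_1)+s$ of $\boldsymbol\pi$. At each of them, (7) gives
$$\|\mathbf v\|\lesssim\min\{\rho,\rho^p\}\lesssim D(\mathbf x_1)+s^p.$$
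Now apply (6) to the identity $\nabla f(\bar{\mathbf x})=\frac1N\sum_i(\nabla f(\mathbf x_i)-\mathbf v(\mathbf x_i))+\mathbf v(\bar{\mathbf x})$. ∎

**Lemma 4 (linearization).** *Let $\zeta>0$, $1/p<\nu\le1-\zeta$ and $t_0=\lceil T^{1-\zeta}\rceil$. Let $\eta_t=b/(\mu t)+O(t^{-2})$ for $t\ge t_0$, where $b\ge1$. Suppose*
$$D(\mathbf x_i^t)\prec t_0^{-1/2}\quad(t_0\le t<T),\qquad\mathbf x_i^{t_0}-\mathbf x_1^{t_0}\prec T^{-\nu/2}.$$
*Then (3) holds.*

*Proof.* Choose measurably a point $\boldsymbol\pi\in S$ nearest to $\mathbf x_1^{t_0}$, and define $\mathbf v$ as in Lemma 3. Averaging does not increase $\max_i\|\mathbf x_i^t-\boldsymbol\pi\|$. By (9), its increase within each round after time $t_0$ is $\prec t_0^{-1/2}$. Hence $\mathbf x_i^t-\boldsymbol\pi\prec T^{-\nu/2}$ for $t_0\le t\le T$. Since $p\nu>1$, (7) gives $[\mathbf v(\mathbf x_i^t)]_2=o(T^{-1/2})$ uniformly on this interval.

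Let $P$ be the orthogonal projection onto the range of $A_{\boldsymbol\pi}$. Put $\mathbf u^t=P(\bar{\mathbf x}^t-\boldsymbol\pi)$ and $\bar{\mathbf v}^t=\frac1N\sum_i\mathbf v(\mathbf x_i^t)$. Then
$$\mathbf u^{t+1}=(I-\eta_tA_{\boldsymbol\pi})\mathbf u^t-\eta_tP\bar{\mathbf w}^t-\eta_tP\bar{\mathbf v}^t.$$
On the range of $P$, the matrix $I-\eta_tA_{\boldsymbol\pi}$ has norm at most $1-\mu\eta_t$. It is determined at time $t_0$, so the noise terms remain orthogonal when the recursion is unrolled. With $\Phi_t=\prod_{j=t}^{T-1}(1-\mu\eta_j)=(1+o(1))(t/T)^b$, we obtain
$$[\mathbf u^T]_2\le\Phi_{t_0}[\mathbf u^{t_0}]_2+\Big(\frac{\sigma^2}N\sum_{t=t_0}^{T-1}\eta_t^2\Phi_{t+1}^2\Big)^{1/2}+\sum_{t=t_0}^{T-1}\eta_t\Phi_{t+1}[\bar{\mathbf v}^t]_2.$$

The square of the middle term is $(1+o(1))K(b)\sigma^2/(\mu^2NT)$. The last term is $o(T^{-1/2})$, because $\sum_t\eta_t\Phi_{t+1}\le1/\mu$. For the first term,
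$$\mu\|\mathbf u^{t_0}\|\le\|A_{\boldsymbol\pi}(\bar{\mathbf x}^{t_0}-\boldsymbol\pi)\|\le L\max_iD(\mathbf x_i^{t_0})+\|\bar{\mathbf v}^{t_0}\|.$$
So it is $O(T^{-1/2-\zeta(b-1/2)+\varepsilon})$ for every $\varepsilon>0$, which is $o(T^{-1/2})$.

Finally, let $\mathbf x'=\bar{\mathbf x}^T-\mathbf u^T$. Then $A_{\boldsymbol\pi}(\mathbf x'-\boldsymbol\pi)=0$, so (6) and (7) give $\mu D(\mathbf x')\le M\|\bar{\mathbf x}^T-\boldsymbol\pi\|^p$. Therefore $[D(\bar{\mathbf x}^T)]_2\le[\mathbf u^T]_2+o(T^{-1/2})$. ∎

**Proof of Theorem 2.** Let $d_k=[D(\bar{\mathbf x}^{\tau_k})]_m$. For the given step sizes, Lemmas 1–3 yield
$$d_k\lesssim(n_{k-1}/n_k)^bd_{k-1}+n_k^{-1/2}+T^\varepsilon n_{k-1}^{-p/2}.$$
Multiplying by $n_k^b$ and using (2),
$$n_k^bd_k\lesssim n_{k-1}^bd_{k-1}+n_k^{b-1/2}+T^{b+\varepsilon}\sqrt B.$$
Iterate this inequality, noting that $C^R=T^{o(1)}$, and apply Lemma 1 between communication times. For all $t\le T$ we get
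$$D(\mathbf x_i^t)\prec(t+1)^{-1/2}+\sqrt B\,\big(T/(t+1)\big)^b.\tag{10}$$
Taking $t=T$ proves (a).

For (b), we may assume $\delta\le\alpha$. Set $\zeta=\delta/(4b)$ and $\nu=(1+\delta/2)/p$, so that $1/p<\nu\le1-\zeta$. The first hypothesis of Lemma 4 follows from (10). If step $t_0$ lies in round $k$, then
$$n_{k-1}^{-p}\lesssim B\,(T/t_0)^{2b}\lesssim T^{-1-\delta/2}.$$
Thus $n_{k-1}^{-1/2}\lesssim T^{-\nu/2}$, and Lemma 2 gives the second hypothesis. ∎

**Proof of Proposition 1.** For large $T$ all steps are at most $1/L$. We have $\mu s(0,t_0)=\ln T$, $s(0,T)=O(\ln T)$ and $\sum_{t<T}\eta_t^2=O(\ln^2T/t_0)$. Lemmas 1 and 2 give the hypotheses of Lemma 4 with $b=1$, $\zeta=\alpha/4$ and $\nu=1-\zeta>1/p$. ∎

## Appendix B: Lower bounds

### B.1 Sketch of proof

A quadratic objective limits how large the step sizes can be on average. It therefore limits how quickly an error can be forgotten (Lemma 5). We then construct a function whose minimizers form a curve that bends at every scale (Lemma 6). A Fourier argument shows that the average of independent workers misses this curve, wherever they start (Lemma 7). A backward induction over the rounds shows that later rounds cannot hide these errors.

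### B.2 Proofs

**Lemma 5 (step sizes).** *Let $f(x)=\mu x^2/2$ on $\mathbb R$, with $x^0=1$ and noise $\mathcal N(0,\sigma^2)$. The quantity $V_t=\mu^2N\,\mathbb E(\bar x^t)^2/\sigma^2$ does not depend on the communication times, and $\liminf tV_t\ge1$. If $b>1$ and $\limsup tV_t<K(b)$, then $(\eta_t)$ is $b$-regular.*

*Proof.* Put $\beta_t=\mu\eta_t\le\mu/L<1$. By linearity,
$$V_{t+1}=(1-\beta_t)^2V_t+\beta_t^2\ge\frac{V_t}{1+V_t}.$$
So $V_t\ge1/(t+1/V_0)$, which proves the first claims.

Under the last hypothesis, $\ln V_t=-\ln(t+1)+O(1)$. Take logarithms in $(1-\beta_t)^2V_t=V_{t+1}(1-\beta_t^2/V_{t+1})$ to get
$$\frac{\beta_t^2}{V_{t+1}}\le\ln\frac{V_{t+1}}{V_t}-2\ln(1-\beta_t)\le\ln\frac{V_{t+1}}{V_t}+2\beta_t+C\beta_t^2.$$
For large $t$ we have $1/V_{t+1}-C\ge(t+1)/K(b)$. With sums over $\tau\le t<\tau'$, put
$$s=\sum\beta_t,\qquad q=\sum(t+1)\beta_t^2,\qquad\Lambda=\ln\frac{\tau'+1}{\tau+1}.$$
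Summing the previous inequality, and absorbing the finitely many small $t$ into the constant, gives
$$q\le K(b)(2s-\Lambda)+C.\tag{11}$$

Since $q\ge0$, we get $s\ge\Lambda/2-C$. Next, $(t+1)\beta_t^2\ge2b\beta_t-b^2/(t+1)$, so $q\ge2bs-b^2(\Lambda+1)$. Combining this with (11),
$$2(b-K(b))\,s\le(b^2-K(b))\Lambda+C.$$
Here $b-K(b)>0$ and $b^2-K(b)=2b(b-K(b))$. Hence $s\le b\Lambda+C$.

Finally, if $\tau'+1=2(\tau+1)$, then (11) now gives $q\le C$, so $\sum\beta_t^2\le C/(\tau+1)$. Summing over dyadic blocks completes the proof of (4). ∎

**The objective.** Fix $\gamma\in(0,1/4]$ with $\mu':=(1+\gamma)\mu<L$. Let $\chi$ be a smooth function supported in $[-1,1]$ with $\chi(0)=1$. For a small $\gamma_0>0$, set
$$\lambda_j=100^j,\qquad a_j=\frac{\gamma_0}{j^2\lambda_j^p},\qquad G(x,s)=\sum_{j\ge1}a_j\cos(\lambda_jx)\,\chi(\lambda_js).$$
The function $G$ is $C^1$, with $\|\nabla G\|=O(\gamma_0)$. So the equation
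$$z=\varphi+G(x,\varphi)$$
defines a $C^1$ function $\varphi(x,z)$ on the plane. We take
$$f=\tfrac{\mu_1}2\varphi^2,\qquad\mu_1=(1+\gamma/2)\mu.$$
Its minimizers form the graph of $W(x)=\sum_ja_j\cos(\lambda_jx)$. Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors.

**Lemma 6.** *For small enough $\gamma_0$, the function $f$ satisfies Assumptions 1–3, its Hessian is $\alpha$-Hölder on all of $\mathbb R^2$, and*
$$\|\nabla\varphi-\mathbf e_2\|\le\tfrac12,\qquad\mu\le\mu_1\|\nabla\varphi\|^2\le\mu',\qquad\|\nabla^2f-\mu\mathbf e_2\mathbf e_2^\top\|\le\gamma\mu.\tag{12}$$
*Also, $|z-W(x)|\le2|\varphi(x,z)|\le4D(x,z)$.*

*Proof.* We have $\nabla\varphi=(-G_x,1)/(1+G_s)=\mathbf e_2+O(\gamma_0)$. This gives the first two bounds in (12). The last claim follows because $z-W(x)=\varphi+G(x,\varphi)-G(x,0)$ and $\varphi$ is $2$-Lipschitz.

Near a point with $s\ne0$, the series for $G$ is a finite sum, and only terms with $\lambda_j|s|\le1$ contribute at that point. Hence $\|\nabla^lG(x,s)\|=O(\gamma_0|s|^{p-l})$ for $l=2,3$. Also, $G=0$ for $|s|\ge1/100$. Implicit differentiation gives, off $S$,
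$$\|\nabla^2\varphi\|\lesssim\|\nabla^2G\|\lesssim\gamma_0|\varphi|^{p-2},\qquad\|\nabla^3\varphi\|\lesssim\|\nabla^3G\|+\|\nabla^2G\|^2\lesssim|\varphi|^{p-3}.$$
The constants here are independent of small $\gamma_0$, and both derivatives vanish for $|\varphi|\ge1$.

Off $S$,
$$\nabla^2f=\mu_1\nabla\varphi\nabla\varphi^\top+\mu_1\varphi\nabla^2\varphi,$$
and the second term is $O(\gamma_0\min\{1,|\varphi|^\alpha\})$. At a point of $S$, the map $\nabla f=\mu_1\varphi\nabla\varphi$ has derivative $\mu_1\nabla\varphi\nabla\varphi^\top$, since $\varphi$ vanishes there and $\nabla\varphi$ is continuous. So $f$ is $C^2$, and the third bound in (12) holds for small $\gamma_0$. That bound implies Assumption 1. Assumption 2 follows from $\|\nabla f\|^2=2\mu_1\|\nabla\varphi\|^2f$.

For the Hölder bound, note that $\|\nabla^3f\|\lesssim|\varphi|^{\alpha-1}$ off $S$. Since $\partial_z\varphi\ge1/2$, integration shows that $\nabla^2f$ changes by $O(h^\alpha)$ along any vertical segment of length $6h$. Given two points at distance $h$, translate both vertically by $6h$, in a direction that increases $|\varphi|$ at the first point. On the segment joining the translated points, $|\varphi|\ge h$. So $\nabla^2f$ changes by $O(h^\alpha)$ along this segment as well. ∎

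For the rest of this appendix, we run Local SGD on this $f$ with noise $\mathcal N(0,\sigma^2I/2)$ and $b$-regular step sizes. Put $\Gamma=(T+1)^{b\gamma}$, so that $e^{\gamma\mu s(0,T)}\lesssim\Gamma$. By (4) and Cauchy–Schwarz, there is a constant $Q$ such that
$$\frac cn\le\sum_{t=\tau}^{\tau'-1}\eta_t^2\le\frac Cn\qquad\text{whenever }n=\tau+1\text{ and }\tau'+1\ge Qn.\tag{13}$$

**Lemma 7 (one round).** *If $n_k\ge Qn_{k-1}$, then $[\varphi(\bar{\mathbf x}^{\tau_k})]_2\ge c\,\Gamma^{-9}n_{k-1}^{-p/2}$. The constant does not depend on $R$ or on the communication times.*

*Proof.* Write $n=n_{k-1}$, and let $V$ be the sum of $\eta_t^2$ over round $k$. For workers $i=1,2$, define the standard normal variables
$$g_i=-\frac{\sqrt2}{\sigma\sqrt V}\sum_{t=\tau_{k-1}}^{\tau_k-1}\eta_t\langle\mathbf w_i^t,\mathbf e_1\rangle.$$
Then $-\eta_t\mathbf w_i^t$ equals $c_tg_i\mathbf e_1$ plus a residual, where $c_t=\sigma\eta_t^2/\sqrt{2V}$. The residuals are jointly independent of $(g_1,g_2)$. Condition on them, on the past at time $\tau_{k-1}$, and on the noise of all other workers. The position $(x_i,z_i)$ of worker $i$ just before averaging is then a $C^1$ function of $g_i$.

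*Step 1: the first coordinates have a density.* The derivative $(\xi_t,\omega_t)$ of worker $i$'s position with respect to $g_i$ starts at zero and satisfies
$$(\xi_{t+1},\omega_{t+1})^\top=(I-\eta_t\nabla^2f(\mathbf x_i^t))(\xi_t,\omega_t)^\top+c_t\mathbf e_1.$$
If $|\omega_t|\le\xi_t$, then (12) gives
$$|\xi_{t+1}-\xi_t-c_t|\le2\gamma\mu\eta_t\xi_t,\qquad|\omega_{t+1}|\le(1-\mu\eta_t+2\gamma\mu\eta_t)\xi_t.$$
Since $\gamma\le1/4$, it follows that $|\omega_{t+1}|\le\xi_{t+1}$. So these bounds hold throughout the round. Using $\sum c_t=\sigma\sqrt{V/2}$ and (13), we get
$$c\,\Gamma^{-2}n^{-1/2}\le\frac{dx_i}{dg_i}\le C\,\Gamma^2n^{-1/2}.$$
Consider $g_i\in[-1,1]$. We see that $u_i=x_i/N$ has density at least $c\Gamma^{-2}\sqrt n$ on an interval $J_i$ of length $\ell=c'\Gamma^{-2}n^{-1/2}$, where we may take $\ell\le1$.

Moreover, $z_i$ is a continuous function of $u_i$. So the vertical offset of the average from the curve has the form
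$$X(u_1,u_2)=F_1(u_1)+F_2(u_2)-W(u_1+u_2+u_0),$$
where $F_1,F_2$ are continuous and $u_0$ is fixed by the conditioning.

*Step 2: a Fourier coefficient of the offset.* Let $j\ge1$ be the least index with $h:=2\pi/\lambda_j\le\ell/2$. Then $h\ge\ell/200$ and $j\lesssim\ln(T+1)$. Let $U_1,U_2$ be independent auxiliary variables, where $U_i$ is the left endpoint of $J_i$ plus two independent uniform variables on $[0,h]$.

The variable $U_i$ lies in $J_i$ and has density at most $1/h$. Its characteristic function at $\omega$ has modulus $\big(\sin(\omega h/2)/(\omega h/2)\big)^2$. This vanishes at nonzero multiples of $\lambda_j$. At $\omega=\pm\lambda_l-\lambda_j$ with $l<j$, it is at most $4(\lambda_l/\lambda_j)^2$.

Now consider $\mathbb E\big[X(U_1,U_2)\,e^{-\mathrm i\lambda_j(U_1+U_2+u_0)}\big]$.

- The functions $F_1$ and $F_2$ contribute zero, by independence.
- The terms of $W$ with index $l>j$ contribute zero.
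- The term with index $j$ contributes $-a_j/2$.
- The terms with index $l<j$ contribute, in absolute value, at most
$$16\sum_{l<j}a_l(\lambda_l/\lambda_j)^4\le16a_j\sum_{m\ge1}(1+m)^2\,10^{-4m}<a_j/4.$$

Hence $\mathbb EX(U_1,U_2)^2\ge a_j^2/16$. Comparing the densities of $u_i$ and $U_i$,
$$\mathbb EX(u_1,u_2)^2\ge(c\Gamma^{-2}\sqrt n\,h)^2\,\frac{a_j^2}{16}\ge c\,\Gamma^{-8-4p}j^{-4}n^{-p}\ge c\,\Gamma^{-18}n^{-p}.$$
The constants do not depend on the conditioning. The lemma follows from $|X|\le2|\varphi|$. ∎

**Proof of Theorem 3.** Choose $\gamma$ small enough that also $24Rb\gamma\le\varepsilon$. Define
$$H_t=[\varphi(\bar{\mathbf x}^t)]_2,\qquad\Pi_t=\prod_{j=t}^{T-1}(1-\mu'\eta_j),\qquad\vartheta_k=\Pi_{\tau_k}n_{k-1}^{-p/2}.$$
By (4) and $\mu'<L$,
$$\Gamma^{-1}\Big(\frac{t+1}{T+1}\Big)^b\lesssim\Pi_t\lesssim\Big(\frac{t+1}{T+1}\Big)^{(1+\gamma)/2},\qquad\sum_{t<T}\eta_t^2\Pi_{t+1}^2\lesssim\frac1T.\tag{14}$$
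The last bound follows by summing over dyadic blocks.

Write
$$\bar{\mathbf x}^{t+1}=\bar{\mathbf x}^t-\eta_t\nabla f(\bar{\mathbf x}^t)-\eta_t\mathbf d^t-\eta_t\bar{\mathbf w}^t,\qquad\mathbf d^t=\frac1N\sum_i\nabla f(\mathbf x_i^t)-\nabla f(\bar{\mathbf x}^t).$$
Since the Hessian is globally Hölder, $\|\mathbf d^t\|\lesssim\max_i\|\mathbf x_i^t-\bar{\mathbf x}^t\|^p$. By (12), a gradient step is $(1+\gamma\mu\eta_t)$-Lipschitz. Compare each worker with noiseless gradient descent from the start of the round, and apply (8). In round $l$ this gives $[\mathbf x_i^t-\bar{\mathbf x}^t]_4\lesssim\Gamma n_{l-1}^{-1/2}$, so $[\mathbf d^t]_2\lesssim\Gamma^2n_{l-1}^{-p/2}$. Since $\mu'\eta_t\Pi_{t+1}=\Pi_{t+1}-\Pi_t$, we conclude that
$$\sum_{t=\tau_{l-1}}^{\tau_l-1}\eta_t\Pi_{t+1}[\mathbf d^t]_2\lesssim\Gamma^2\vartheta_l.\tag{15}$$

By (12),
$$|\varphi(\mathbf x-\eta\nabla f(\mathbf x)-\eta\mathbf d)|\ge(1-\mu'\eta)|\varphi(\mathbf x)|-2\eta\|\mathbf d\|.$$
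Because $f$ is smooth, adding the mean-zero noise decreases $\mathbb E\varphi^2$ by at most $C_0\eta_t^2$, where $C_0=L\sigma^2/\mu_1$. Therefore
$$H_{t+1}^2+C_0\eta_t^2\ge\big((1-\mu'\eta_t)H_t-2\eta_t[\mathbf d^t]_2\big)_+^2.$$
It follows that the quantity
$$\Big(\Pi_t^2H_t^2+C_0\sum_{j<t}\eta_j^2\Pi_{j+1}^2\Big)^{1/2}$$
decreases by at most $2\eta_t\Pi_{t+1}[\mathbf d^t]_2$ at step $t$. Put $Z=H_T+T^{-1/2}$. Summing from $\tau_k$ to $T$ and using (14) and (15),
$$\Pi_{\tau_k}H_{\tau_k}\lesssim Z+\Gamma^2\sum_{l>k}\vartheta_l.$$

If $n_k\ge Qn_{k-1}$, the left side is at least $c\Gamma^{-9}\vartheta_k$ by Lemma 7. Otherwise, (14) gives $\vartheta_k\lesssim(n_k/T)^{1/2}n_{k-1}^{-1/2}\lesssim T^{-1/2}$. In both cases,
$$\vartheta_k\lesssim\Gamma^9Z+\Gamma^{11}\sum_{l>k}\vartheta_l.$$
Backward induction on $k$ gives $\max_k\vartheta_k\lesssim\Gamma^{11R}Z$. By (14), $\sqrt B\lesssim\Gamma\max_k\vartheta_k$. Hence
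$$B\lesssim\Gamma^{24R}Z^2\lesssim T^\varepsilon\big(\mathbb ED(\bar{\mathbf x}^T)^2+1/T\big).\qquad∎$$

## Appendix C: The optimal constant

**Lemma 8 (optimal times).** *Every schedule with at most $R$ rounds has $B\ge(T+1)^{-E_R(b)}$. The times in (5) have $B\lesssim T^{-E_R(b)}$. The number $E_R(b)-1$ has the same sign as $r+\dots+r^{R-1}-1/\alpha$, where $r=2b/p$.*

*Proof.* Suppose there are exactly $R$ rounds. Write $n_k=(T+1)^{y_k}$, so that $y_0=0$ and $y_R=1$. The $k$-th term in (2) is $(T+1)^{-p(y_{k-1}+r(1-y_k))}$. Telescoping gives
$$\sum_{k=1}^R\frac{r^{k-1}}\Sigma\big(y_{k-1}+r(1-y_k)\big)=\frac{r\Sigma-r^R}\Sigma=1-\frac1\Sigma.$$
The weights $r^{k-1}/\Sigma$ sum to one, so some term in (2) is at least $(T+1)^{-E_R(b)}$. Schedules with fewer rounds are covered because $E_R(b)$ increases with $R$.

For $y_k=(r^{R-1}+\dots+r^{R-k})/\Sigma$, each expression $y_{k-1}+r(1-y_k)$ equals $1-1/\Sigma$. The times in (5) are distinct for large $T$, and rounding changes $B$ by a constant factor. Finally, $E_R(b)-1=(\alpha(\Sigma-1)-1)/\Sigma$. ∎

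**Proof of Theorem 1.** Let $R\ge2$ and $b>b_*$. Then $E_R(b)>1$ by Lemma 8. Use $\eta_t=\min\{1/L,\ b/(\mu(t+1))\}$ and the times in (5). By Theorem 2(b), this method has constant at most $K(b)$. Letting $b\downarrow b_*$ gives $K^*_{R,\alpha}\le K(b_*)$.

For the lower bounds, we claim that for any $R\ge1$,
$$b>1\ \text{ and }\ E_R(b)<1\quad\Longrightarrow\quad K^*_{R,\alpha}\ge K(b).\tag{16}$$
Suppose a method had a constant below $K(b)$. By Lemma 5 its step sizes would be $b$-regular. Apply Theorem 3 with $\varepsilon<1-E_R(b)$, together with Lemma 8. On the resulting problem,
$$T\,\mathbb ED(\bar{\mathbf x}^T)^2\ge cT^{1-E_R(b)-\varepsilon}-C\to\infty.$$
So the constant of the method would be infinite, a contradiction. This proves (16).

If $R\ge2$ and $b_*>1$, let $b\uparrow b_*$ in (16). If $b_*=1$, the bound $K^*_{R,\alpha}\ge1$ follows from Lemma 5. If $R=1$, then $E_1(b)=0$ for all $b$, and (16) gives $K^*_{1,\alpha}=\infty$.

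Finally, every problem that satisfies Assumption 3 with $\alpha>0$ also satisfies it with $\alpha=0$. So $K^*_{R,0}\ge K^*_{R,\alpha}$, and the right side tends to infinity as $\alpha\downarrow0$. ∎

**Proof of Corollary 1.** The step sizes are at most $1/L$ and equal $2/(\mu t)+O(t^{-2})$. By Lemma 8, the stated inequality is equivalent to $E_R(2)>1$, and then Theorem 2(b) applies. If $E_R(2)<1$, apply Theorem 3 with $\varepsilon=(1-E_R(2))/2$, and take $\delta=\varepsilon/2$. ∎

**Proof of Corollary 2.** Suppose the constant is finite. By Lemma 5, the step sizes are $b$-regular for some $b$. For a horizon $T$, let $\tau$ be the largest element of $\mathcal I\cup\{0\}$ below $T$. Apply Lemma 7 to the last round. Either $T+1<Q(\tau+1)$, or
$$T^{-18b\gamma}(\tau+1)^{-p}\lesssim\mathbb ED(\bar{\mathbf x}^T)^2\lesssim1/T.$$
In both cases, $\tau+1\ge cT^{(1-18b\gamma)/p}$. Since $\gamma$ can be arbitrarily small, $\mathcal I$ is infinite and its consecutive elements satisfy $\limsup_k\ln\tau_k/\ln\tau_{k-1}\le p$. This gives the lower bound on $|\mathcal I\cap[1,T]|$.

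For the converse, the given set has $n_k\lesssim n_{k-1}^q$ in every round, including the last. Since $2b\ge2\ge p/q$,
$$B\lesssim T^{-2b}\max_kn_k^{2b-p/q}\lesssim T^{-p/q}.$$
Here $p/q>1$ and $R=O(\log\log T)$, so Theorem 2(b) applies. ∎
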